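# Hebbian Sparse Coding Without a Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The known guarantees for neural sparse coding assume that stimuli come from a planted dictionary with random coefficients. We give an online, local learning rule that needs no planted dictionary. Our only assumption is that the stimuli are independent draws from some distribution on the unit ball.

The network is that of Olshausen and Field. It starts empty and recruits neurons by a Hebbian rule whose gain is a product of the responses of a constant number of auxiliary neurons. Fix $\gamma>0$. After polynomially many stimuli, the network competes with every dictionary of $m$ unit atoms. On all but an $\epsilon$ fraction of stimuli, its energy at a penalty of order $(\lambda^*)^{8/7}(\epsilon/m)^{\gamma}$ is at most the energy of that dictionary at penalty $\lambda^*$. Consequently it matches the error of any $k$-sparse code with bounded coefficients, up to an additive constant that can be made arbitrarily small, using sparsity $O(k^{8/7}m^{\gamma})$. The best published bound for arbitrary data, due to an offline algorithm, is $O(k^2)$.

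The network uses polynomially more than $m$ neurons, and the degree of its running time grows very quickly as $\gamma\to0$.

## 1 Introduction

Olshausen and Field [OF] proposed that the visual cortex learns a dictionary $A$ in which each stimulus $b\in\mathbb R^n$ has a sparse representation. With an $\ell_1$ penalty, the cost of coding $b$ is the *energy*

$$\mathcal E_\lambda(A;b)=\min_x\ \tfrac12\|b-Ax\|^2+\lambda\|x\|_1 .$$

Their network computes $x$ by a simple dynamical system and adapts $A$ by a Hebbian rule. Choosing the best $A$ is a non-convex problem, and dictionary learning is NP-hard in the worst case [T].

Arora, Ge, Ma and Moitra [AGMM] showed that a rule of this kind can be analyzed rigorously. Their stimuli are random combinations of $k$ columns of an incoherent dictionary, with $k$ somewhat below $\sqrt n$. Moitra's presentation of that work names the generative model as the key ingredient. It closes by asking whether computational intractability really obstructs a rigorous theory of neural computation.

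**Planted Stimuli vs Arbitrary Stimuli.** The experiments behind the theory were run on natural images, which nobody believes to have independent coefficients over an incoherent dictionary. One would like a theorem saying that a neural network finds a good sparse code *whenever one exists*. Hardness suggests giving the network some slack, so we allow it extra neurons and a smaller penalty. The question is how much sparsity must be given up.

A simple answer is to store residuals as new atoms, which turns sparsity $k$ into $k^2$. This is useless once $k\ge\sqrt n$, since every vector is $n$-sparse. So the $\sqrt n$ barrier of the planted theory reappears. We show that a Hebbian rule with a short working memory passes it. For polynomial-size dictionaries, the code remains nontrivial for $k$ up to nearly $n^{7/8}$.

### 1.1 Recent Work

Most provable algorithms recover a planted dictionary. Examples are [SWW] for full column rank, [AGMM] for incoherent dictionaries, and [BKS], which uses sum-of-squares to reach sparsity $n^{1-\gamma}$. All restrict the law of the coefficients. Hazan and Ma [HM] proposed a non-generative framework, in which batches of samples are encoded and decoded by convex programming.

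The closest work is by Bhaskara and Tai [BT]. For arbitrary data and constant accuracy, their offline algorithm replaces $m$ atoms and sparsity $k$ by $O(mk^2)$ atoms and sparsity $O(k^2)$. They add atoms greedily, each one correlated with many residuals. They relate this step to hypercontractive norms and ask whether it can be improved. We use their greedy outline. We improve the sparsity, at the price of more atoms.

Hopkins and Tiegel [HT] approximate the $2\to q$ norm in dimension $d$ within $d^{1/4-1/(2q)}$ by testing a list of contractions of the moment tensor. We need large $q$, where their factor tends to $d^{1/4}$ and again corresponds to sparsity $k^2$. Our candidates are contractions of networks built from many copies of that tensor.

The proof uses several classical tools: tensorization of hypercontractive inequalities [B], Finner's inequality [F], and box norms in the sense of Gowers. Building a graph by repeated reflection is familiar from work on Sidorenko's conjecture [CL]. The way these are combined in Section 4 is, to our knowledge, new.

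### 1.2 Model, Notation and Results

**Our Model.** Stimuli $b$ are drawn independently from an unknown distribution $\mathcal D$ on the unit ball of $\mathbb R^n$. Nothing else is assumed. A *dictionary* is a matrix with unit columns. For vectors and tensors, $\|\cdot\|$ is the Euclidean (Frobenius) norm.

The network has two parameters: an even integer $q\ge4$ and a penalty $0<\lambda\le 1/(5\sqrt q)$.

**Main Theorems.**

**Theorem 1.** *Let $\beta\in(0,1/2)$. Algorithm 1 is online and local, and its working memory holds at most $q^q$ vectors. It observes $\lambda^{-O(q^{q+1})}\,\mathrm{polylog}(1/\beta)$ stimuli and runs in time $n$ times a quantity of the same form.*

*With probability at least $1-\beta$ it ends with a dictionary $A$ of at most $2\lambda^{-q}$ columns and the following property. For every $m$, every dictionary $A^*$ with $m$ columns, and every $\lambda^*>0$,*

$$\Pr_{b\sim\mathcal D}\big[\mathcal E_\lambda(A;b)>\mathcal E_{\lambda^*}(A^*;b)\big]\ \le\ m\left(\frac{(5\sqrt q\,\lambda)^{7/8}}{\lambda^*}\right)^{q}.$$

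The comparison holds stimulus by stimulus, and against all dictionaries at once. Neither the number of neurons nor the number of stimuli depends on $n$.

**Theorem 2.** *Let $\epsilon\in(0,1)$ and $\Lambda,k\ge1$. Let $A^*$ be any dictionary with $m$ columns, and let $x^*(b)$ be any $k$-sparse code with $\|x^*(b)\|\le\Lambda$. Run Algorithm 1 with*

$$\lambda=\frac1{5\sqrt q}\left(\frac{\epsilon}{2\Lambda\sqrt k}\Big(\frac\epsilon m\Big)^{1/q}\right)^{8/7}.$$

*With probability at least $1-\beta$, the network has at most $m^{8/7}(2qk\Lambda/\epsilon)^{O(q)}$ neurons and computes a randomized code $\hat x(b)$ satisfying*

$$\mathbf E\|b-A\hat x(b)\|^2\le \mathbf E\|b-A^*x^*(b)\|^2+4\epsilon,$$

$$\|\hat x(b)\|_0=O\Big(q\,(\Lambda^2k)^{8/7}\,\epsilon^{-23/7}\,(m/\epsilon)^{16/(7q)}\Big).$$

For constant $\epsilon$, $\Lambda$ and $q\ge16/(7\gamma)$, the sparsity is $O(k^{8/7}m^\gamma)$ and the running time is polynomial. Some bound on the coefficients is also assumed in [BT].

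These theorems have three limitations. They do not recover $A^*$, which need not be unique in this generality. The polynomial bounds are far from practical. Finally, the ideal exponent is $1$, and we do not reach it.

## 2 Our Framework, and an Overview

The network codes a stimulus by the Olshausen–Field dynamics with a soft threshold. Suppose $A$ has $M$ columns. Starting from $x=0$, it repeats

$$r\leftarrow b-Ax,\qquad x\leftarrow \mathrm{soft}_{\lambda/M}\big(x+A^Tr/M\big),$$

where $\mathrm{soft}_t$ moves each coordinate toward zero by $t$, stopping at zero. Put

$$\rho=\lambda^q,\qquad \zeta=\rho/4,$$

and run $\lceil M/(8\lambda^2\zeta)\rceil$ iterations. The *residual* of $b$ is $r=b-Ax$ for the final $x$. If $A$ is empty, then $r=b$.

This iteration never increases the objective. After $t$ steps it is within $M\|x^\circ\|^2/(2t)$ of the minimum, where $x^\circ$ is a minimizer [BeT, Theorem 3.1]. Comparing with $x=0$ gives $\|x^\circ\|_1\le1/(2\lambda)$. The final objective is therefore at most $\mathcal E_\lambda(A;b)+\zeta$, and it is also at most $1/2$. Hence

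$$\|r\|\le1,\qquad \|x\|_1\le \frac1{2\lambda},\qquad \|r-r^\circ\|\le\sqrt{2\zeta},\tag{1}$$

where $r^\circ=b-Ax^\circ$. The last bound holds because the objective exceeds its minimum by at least $\frac12\|A(x-x^\circ)\|^2$.

Two elementary facts reduce learning to a question about the distribution of $r$.

**Lemma 3.** *If $|\langle a,r^\circ\rangle|\le\lambda^*$ for every column $a$ of $A^*$, then $\mathcal E_\lambda(A;b)\le\mathcal E_{\lambda^*}(A^*;b)$.*

**Proof:** The objective at $tx^\circ$ is minimized at $t=1$, so $\langle r^\circ,Ax^\circ\rangle=\lambda\|x^\circ\|_1$. Thus $\mathcal E_\lambda(A;b)=\langle r^\circ,b\rangle-\frac12\|r^\circ\|^2$. For any $y$,

$$\tfrac12\|b-A^*y\|^2+\lambda^*\|y\|_1\ \ge\ \langle r^\circ,b-A^*y\rangle-\tfrac12\|r^\circ\|^2+\lambda^*\|y\|_1\ \ge\ \langle r^\circ,b\rangle-\tfrac12\|r^\circ\|^2 .\qquad\blacksquare$$

Define the *gain* of a unit vector $u$ by

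$$\Gamma(u)=\mathbf E\,\big(|\langle u,r\rangle|-\lambda\big)_+^2 .$$

**Lemma 4.** *Appending $u$ to $A$ lowers $\mathbf E\,\mathcal E_\lambda(A;b)$ by at least $\Gamma(u)/2-\zeta$. It does not raise the energy of any stimulus.*

**Proof:** Keep the computed code $x$, and give $u$ the coefficient $\mathrm{soft}_\lambda(\langle u,r\rangle)$. The objective, which was at most $\mathcal E_\lambda(A;b)+\zeta$, falls by $\frac12(|\langle u,r\rangle|-\lambda)_+^2$. For the second claim, give $u$ the coefficient zero. $\blacksquare$

### An Overview of Applying Our Framework

For the current residual distribution, let

$$N(u)=\big(\mathbf E\langle u,r\rangle^q\big)^{1/q},\qquad \tau=\max_{\|u\|=1}N(u).$$

The function $N$ is a seminorm, and $N(u)\le\|u\|$. If $\tau$ is small, then Markov's inequality and Lemma 3 show that no dictionary of moderate size beats the network. If the network can find a unit vector with $N(u)$ well above $\lambda$, then Lemma 4 gives progress. So we need a local rule that finds such a vector whenever $\tau$ is much larger than $\lambda^{7/8}$.

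Here is the intuition, which the proofs do not use. Place independent residuals on the vertices of a $q$-regular graph, and average the product of the inner products along its edges. A direction with $N(u)=\tau$ contributes about $\tau^2$ per edge. An isotropic background in dimension $d$ has $N(u)\approx d^{-1/2}$. It contributes $1/d$ per edge, and gains a factor $d$ for each cycle in a decomposition of the edges into cycles. In a graph of girth $g$, the direction should therefore stand out once $\tau^{g/(g-1)}\gg d^{-1/2}$.

Girth 2 gives the exponent $2$ of stored residuals. Girth 4 gives $4/3$, and girth 8 gives $8/7$.

For arbitrary data there are two difficulties. Signed terms may cancel the contribution of the direction, and the background need not be isotropic. We handle both using one graph of girth 8, the incidence graph of points and axis-parallel lines in $[q]^q$. Building it one coordinate at a time gives a lower bound in terms of $\tau$. Dismantling it one coordinate at a time gives an upper bound, unless one of the pieces yields a useful neuron.

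## 3 A Neurally Plausible Recruitment Rule

### Diagrams

A *diagram* is a finite loopless graph in which vertices may also carry dangling half-edges, called *legs*. Put an independent residual $r_v$ on each vertex. The *value* of the diagram is the tensor

$$\mathbf E\Big[\prod_{\text{edges }vw}\langle r_v,r_w\rangle\ \bigotimes_{\text{legs }\ell}r_{v(\ell)}\Big],$$

where $v(\ell)$ is the vertex carrying $\ell$. We use one symbol for a diagram and its value. By independence, joining legs of disjoint diagrams contracts the corresponding indices of their values.

Let $T=\mathbf E\,r^{\otimes q}$ be the diagram with one vertex and $q$ legs. Put its $i$-th leg in *class* $i$, and set $Q_0=T$. For $c=1,\dots,q$, define two more diagrams.

- **The diagram $Q_c$.** Take $q$ disjoint copies of $Q_{c-1}$. For each class-$c$ leg $\ell$ of $Q_{c-1}$, add one new vertex and attach to it the $q$ copies of $\ell$. The other legs keep their classes.
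- **The diagram $U_c$.** Take copies of $Q_{c-1}$ indexed by $\omega\in\{0,1\}^{\{c+1,\dots,q\}}$. For every $i>c$, join each class-$i$ leg of copy $\omega$ to the same leg of copy $\omega\oplus e_i$. The class-$c$ legs stay open.

By induction, $Q_c$ has $q^c+cq^{c-1}$ vertices and $q^c$ legs in each of the classes $c+1,\dots,q$. In particular $Q_q$ is a scalar. The diagram $U_c$ has

$$J_c=2^{q-c}q^{c-1}\le q^{q-1}$$

legs and at most $2J_c$ vertices.

### Patterns

Let $U$ be one of $T,U_1,\dots,U_q$, with its legs ordered $1,\dots,J$. For $i\in[J]$, the *pattern* $(U,i)$ is the following procedure.

1. Draw independent uniform sign vectors $g_1,\dots,g_{i-1}\in\{\pm1\}^n$, and store fresh residuals $r'_{i+1},\dots,r'_J$. Attach these *frozen* vectors to the corresponding legs.
2. In each of $B$ rounds, place fresh residuals on the vertices of $U$, with the vertex $v(i)$ filled last. Let $G$ be the product of the inner products along all edges, including the edges to frozen vectors. Starting from $u=0$, update
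$$u\leftarrow u+\tfrac1B\,G\,r_{v(i)}.\tag{2}$$

Conditioned on the frozen vectors, the mean of the output $u$ is

$$\bar u=U(g_1,\dots,g_{i-1},\,\cdot\,,r'_{i+1},\dots,r'_J).$$

We add one more pattern, *imprinting*, which freezes a single residual and returns it. For this pattern $u=\bar u$. There are at most $2q^q$ patterns, and each holds at most $3q^{q-1}\le q^q$ vectors in memory.

The pairwise reweighting of [AGMM] is a relative of the patterns $(T,i)$, since it also weights each sample by its inner products with frozen samples. In the other patterns, the fresh samples also gate one another. Appendix A describes the circuit.

> **Algorithm 1: Hebbian Recruitment**
>
> **Initialize** $A$ to be empty.
>
> **Repeat** $L$ times:
>
> - **Grow:** Choose a pattern uniformly at random and run it on the residuals of the incoming stimuli. If its output is $0$, end the trial. Otherwise normalize the output to a unit vector $\hat u$.
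> - **Keep or prune:** Average $(|\langle\hat u,r\rangle|-\lambda)_+^2$ over the next $B'$ stimuli. If the average is at least $2\rho$, append $\hat u$ to $A$.

The numbers $B$, $B'$ and $L$ are set in Section 5. The dictionary is fixed during a trial, so the residuals in a trial are independent and identically distributed.

## 4 Some Pattern Is Productive

In this section $r$ is an arbitrary random vector in the unit ball. Set

$$\sigma=4\lambda,\qquad s=\sqrt q\,\sigma\le1,\qquad \delta=\sigma^{2q^{q+1}}.$$

**Definition 5.** A pattern is *productive* if

$$\mathbf E\,N(\bar u)^q\ \ge\ \max\big(\sigma^q\,\mathbf E\|\bar u\|^q,\ \delta\big),$$

where the expectations are over the frozen vectors.

**Lemma 6 (Key Lemma).** *If no pattern is productive, then $\tau\le s^{7/8}$.*

For a tensor $U$ of order $J$, write $U(r_1,\dots,r_J)$ for its contraction with $J$ independent residuals. The proof of Lemma 6 rests on a lower bound and an upper bound for the $q$-th moment of this quantity.

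**Lemma 7.** *Suppose $\tau>0$, and let $a$ be a unit vector with $N(a)=\tau$. Every tensor $U$ of order $J$ satisfies*

$$\mathbf E\,U(r_1,\dots,r_J)^q\ \ge\ \big(\tau^J\,U(a,\dots,a)\big)^q .$$

**Proof:** Since $a$ maximizes $\mathbf E\langle u,r\rangle^q$ on the sphere, $\mathbf E[\langle a,r\rangle^{q-1}r]=\tau^qa$. By multilinearity and independence,

$$\mathbf E\Big[U(r_1,\dots,r_J)\prod_{i}\langle a,r_i\rangle^{q-1}\Big]=\tau^{qJ}\,U(a,\dots,a).$$

By Hölder's inequality, the left side has absolute value at most $\big(\mathbf E\,U(r_1,\dots,r_J)^q\big)^{1/q}\,\tau^{(q-1)J}$. $\blacksquare$

**Lemma 8.** *Let $U\in\{T,U_1,\dots,U_q\}$ have $J$ legs. If none of the patterns $(U,i)$ is productive, then*

$$\mathbf E\,U(r_1,\dots,r_J)^q\ \le\ \max\big(s^{qJ}\|U\|^q,\ \delta\big).$$

**Proof:** We replace the residuals by sign vectors one at a time. For $0\le i\le J$, let

$$F_i=\mathbf E\,U(g_1,\dots,g_i,r_{i+1},\dots,r_J)^q .$$

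Let $\bar u$ be the conditional mean for the pattern $(U,i)$. Then $F_{i-1}=\mathbf E\,N(\bar u)^q$. By Jensen's inequality,

$$F_i=\mathbf E\langle\bar u,g_i\rangle^q\ge\mathbf E\|\bar u\|^q .$$

The pattern is not productive, so $F_{i-1}\le\max(\sigma^qF_i,\delta)$. Since $\sigma\le1$, iterating gives $F_0\le\max(\sigma^{qJ}F_J,\delta)$.

Now $U(g_1,\dots,g_J)$ is a multilinear polynomial of degree $J$ in independent signs, with second moment $\|U\|^2$. Bonami's inequality [B] says that the $L_q$ norm of such a polynomial is at most $(q-1)^{J/2}$ times its $L_2$ norm. Hence $F_J\le q^{qJ/2}\|U\|^q$. $\blacksquare$

**Proof of Lemma 6:** Assume $\tau>0$. We bound the scalar $Q_q$ from both sides.

*Step 1: building the graph.* Let $a$ be as in Lemma 7, and let $\alpha_c$ be the contraction of $Q_c$ with $a$ on every leg. Then $\alpha_0=\tau^q$ and $\alpha_q=Q_q$.

Let $W$ be the tensor obtained from $Q_{c-1}$ by contracting every leg of class greater than $c$ with $a$. It has order $j=q^{c-1}$, and $W(a,\dots,a)=\alpha_{c-1}$. Conditioning on the new vertices of $Q_c$ makes the $q$ copies of $Q_{c-1}$ independent. So by Lemma 7,

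$$\alpha_c=\mathbf E\,W(r_1,\dots,r_j)^q\ \ge\ \big(\tau^{j}\alpha_{c-1}\big)^q .$$

Equivalently, $\alpha_c^{1/q^c}\ge\tau\,\alpha_{c-1}^{1/q^{c-1}}$. After $q$ steps,

$$Q_q\ \ge\ \tau^{2q\cdot q^q}.\tag{3}$$

*Step 2: two ways to read one diagram.* For $0\le c\le q$, let $Z_c$ be the following diagram without legs. Take copies of $Q_c$ indexed by $\omega\in\{0,1\}^{\{c+1,\dots,q\}}$. For every $i>c$, join the class-$i$ legs of copy $\omega$ to the same legs of copy $\omega\oplus e_i$. Thus $Z_q=Q_q$, and $Z_0$ is the $q$-dimensional hypercube.

We claim that for $1\le c\le q$,

$$Z_{c-1}=\|U_c\|^2,\qquad Z_c=\mathbf E\,U_c(r_1,\dots,r_{J_c})^q .\tag{4}$$

For the first identity, cut all joins of class $c$ in $Z_{c-1}$. The halves $\omega_c=0$ and $\omega_c=1$ are two copies of $U_c$, and the cut edges joined corresponding legs.

For the second, label the copies of $Q_{c-1}$ inside $Z_c$ by pairs $(\omega,l)$ with $l\in[q]$. Joins of class $i>c$ do not change $l$. So for each fixed $l$, these copies form one $U_c$. The remaining $J_c$ vertices are those added in stage $c$. Each is attached to the same leg in all $q$ copies of $U_c$. Conditioning on these vertices proves the identity.

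*Step 3: the hypercube.* Let $r'$ be an independent copy of $r$. Imprinting is not productive, and $\delta\le\sigma^q$. Therefore

$$\|T\|^2=\mathbf E\langle r,r'\rangle^q=\mathbf E\,N(r')^q\le\sigma^q\le s^q .$$

Apply Lemma 8 to $T$. Since $\delta\le s^{3q^2/2}$,

$$\mathbf E\,T(r_1,\dots,r_q)^q\le s^{3q^2/2}.\tag{5}$$

In $Z_0$, integrate out the vertices of odd parity:

$$Z_0=\mathbf E\prod_{\omega\text{ odd}}T(r_{\omega\oplus e_1},\dots,r_{\omega\oplus e_q}).$$

Finner's inequality [F] states that if $f_1,f_2,\dots$ are functions of independent variables, and each variable occurs in at most $q$ of them, then $\mathbf E\prod_i|f_i|\le\prod_i\|f_i\|_{L_q}$. Here there are $2^{q-1}$ factors, and each even vertex occurs in exactly $q$ of them. By (5),

$$Z_0\le s^{(3q/2)\,2^{q-1}}=s^{(3q/4)\,2^q}.$$

*Step 4: dismantling the graph.* Put

$$\kappa_c=\Big(\frac{3q}4+c\Big)\,2^{q-c}q^c .$$

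We show by induction that $Z_c\le s^{\kappa_c}$. Step 3 is the case $c=0$. For $c\ge1$, equation (4) and Lemma 8 give

$$Z_c\le\max\big(s^{qJ_c}Z_{c-1}^{\,q/2},\ \delta\big).$$

The exponents satisfy

$$qJ_c+\frac q2\,\kappa_{c-1}=2^{q-c}q^c+\Big(\frac{3q}4+c-1\Big)2^{q-c}q^c=\kappa_c .$$

Also $\kappa_c\le2q^{q+1}$, so $\delta\le s^{\kappa_c}$. This completes the induction.

In particular, $Q_q=Z_q\le s^{(7q/4)\,q^q}$. Comparing with (3) gives $\tau^{2q}\le s^{7q/4}$, that is, $\tau\le s^{7/8}$. $\blacksquare$

## 5 Sample Complexity and Proofs of the Main Theorems

We first show that a productive pattern still works when it is run for finitely many rounds. Set

$$K=(2q)^{q^q},\qquad p=\frac{\delta^2}{16K},\qquad \xi=\frac{\sigma\delta}{40},\qquad B=\Big\lceil\frac2{p\,\xi^2}\Big\rceil .$$

**Lemma 9.** *With probability at least $p/2$, a productive pattern outputs a vector $u\ne0$ with $\Gamma(u/\|u\|)\ge4\rho$.*

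**Proof:** Each factor of $G$ either has absolute value at most $1$ or has the form $\langle g_i,r_v\rangle$. Each sign vector occurs in just one factor, and there are at most $q^{q-1}$ of them. For fixed $r_v$, we have $\mathbf E\langle g_i,r_v\rangle^2\le1$ and $\mathbf E\langle g_i,r_v\rangle^{2q}\le(2q)^q$. Hence $\mathbf E\,G^2\le1$ and $\mathbf E\,G^{2q}\le K$.

The rounds are independent given the frozen vectors. So

$$\mathbf E\|\bar u\|^{2q}\le K,\qquad \mathbf E\|u-\bar u\|^2\le1/B .$$

Both bounds are trivial for imprinting.

Let $Y=\|\bar u\|^q$ and $X=N(\bar u)^q-\sigma^qY/2$. Then $X\le Y$, and productivity gives $\mathbf E X\ge\delta/2$. By Cauchy–Schwarz,

$$\frac\delta2\ \le\ \frac\delta4+\mathbf E\big[Y\,\mathbf 1_{X\ge\delta/4}\big]\ \le\ \frac\delta4+\sqrt{K\Pr[X\ge\delta/4]} .$$

Thus $\Pr[X\ge\delta/4]\ge p$. Markov's inequality gives $\Pr[\|u-\bar u\|>\xi]\le p/2$. With probability at least $p/2$, therefore, both $X\ge\delta/4$ and $\|u-\bar u\|\le\xi$ hold.

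On this event,

$$N(\bar u)\ge2^{-1/q}\sigma\|\bar u\|\ge0.84\,\sigma\|\bar u\|,\qquad \|\bar u\|\ge\delta/4 .$$

The second bound gives $\xi\le\sigma\|\bar u\|/10$. Hence $N(u)\ge0.74\,\sigma\|\bar u\|$ and $0<\|u\|\le1.1\|\bar u\|$. For $\hat u=u/\|u\|$ we get $N(\hat u)\ge2\sigma/3=8\lambda/3$.

By the triangle inequality, $(|\langle\hat u,r\rangle|-\lambda)_+$ has $L_q$ norm at least $5\lambda/3$. It takes values in $[0,1]$, so its second moment is at least its $q$-th moment. Therefore $\Gamma(\hat u)\ge(5\lambda/3)^q\ge4\rho$. $\blacksquare$

**Proof of Theorem 1:** Set

$$\pi=\frac p{4q^q},\qquad M_0=\lfloor2/\rho\rfloor,$$

$$L=(M_0+1)\Big\lceil\frac1\pi\ln\frac{2(M_0+1)}\beta\Big\rceil,\qquad B'=\Big\lceil\rho^{-2}\ln\frac{4L}\beta\Big\rceil .$$

Since $2q\le\lambda^{-2}$, these choices give the stated bounds on stimuli and time.

*The network stays small.* By Hoeffding's inequality and a union bound, with probability at least $1-\beta/2$ every test estimates its gain to within $\rho$. On this event, every candidate of gain at least $4\rho$ is kept, and every kept candidate has gain at least $\rho$. By Lemma 4, each kept neuron lowers the mean energy by at least $\rho/2-\zeta=\rho/4$. The mean energy starts at no more than $1/2$ and is nonnegative. So at most $M_0\le2\lambda^{-q}$ neurons are kept.

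*At some point $\tau$ is small.* Call a trial *successful* if $\tau\le s^{7/8}$ at its start, or if its candidate has gain at least $4\rho$. If $\tau>s^{7/8}$, then Lemma 6 provides a productive pattern, and it is chosen with probability at least $1/(2q^q)$. By Lemma 9, every trial is thus successful with probability at least $\pi$, conditioned on the past.

Split the trials into $M_0+1$ equal blocks. With probability at least $1-\beta/2$, every block contains a successful trial. When the tests are accurate, at most $M_0$ trials have a candidate of gain at least $4\rho$. So with probability at least $1-\beta$, some trial starts from a dictionary $A_0$ whose residuals satisfy $\tau\le s^{7/8}$.

*Comparison with $A^*$.* Let $r^\circ$ be the exact residual for $A_0$. By (1), every unit vector $a$ satisfies

$$\big(\mathbf E\langle a,r^\circ\rangle^q\big)^{1/q}\le(4\sqrt q\,\lambda)^{7/8}+\sqrt{2\zeta}\le(5\sqrt q\,\lambda)^{7/8}.$$

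The last step uses $\sqrt{2\zeta}\le\lambda$ and $(5^{7/8}-4^{7/8})\,2^{7/8}>1$.

Apply Markov's inequality to each of the $m$ columns of $A^*$. The hypothesis of Lemma 3 then fails with probability at most $m\big((5\sqrt q\lambda)^{7/8}/\lambda^*\big)^q$. Finally, $A$ contains the columns of $A_0$, so $\mathcal E_\lambda(A;b)\le\mathcal E_\lambda(A_0;b)$ for every $b$. $\blacksquare$

**Proof of Theorem 2:** Put $\lambda^*=\epsilon/(2\Lambda\sqrt k)$. The chosen $\lambda$ is admissible, and it makes the bound in Theorem 1 equal to $\epsilon$. Substituting it into $2\lambda^{-q}$ gives the bound on the number of neurons.

Since $\|x^*(b)\|_1\le\Lambda\sqrt k$,

$$\mathcal E_{\lambda^*}(A^*;b)\le\tfrac12\|b-A^*x^*(b)\|^2+\epsilon/2 .$$

Let $x$ be the code computed by the network, and note that $2\zeta\le\epsilon$. Outside a set of stimuli of probability at most $\epsilon$,

$$\|b-Ax\|^2\le\|b-A^*x^*(b)\|^2+2\epsilon .$$

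On that set, $\|b-Ax\|^2\le1$ by (1).

We sparsify $x$ by Maurey's sampling argument. If $x=0$, put $\hat x=0$. Otherwise, emit $S=\lceil1/(4\lambda^2\epsilon)\rceil$ independent spikes. Each spike picks neuron $i$ with probability $|x_i|/\|x\|_1$ and adds $\mathrm{sgn}(x_i)\|x\|_1/S$ to $\hat x_i$. Then $\mathbf E\hat x=x$, and by (1),

$$\mathbf E\|A\hat x-Ax\|^2\le\|x\|_1^2/S\le\epsilon .$$

The total excess error is at most $2\epsilon+\epsilon+\epsilon=4\epsilon$. The sparsity is at most $S$, and substituting $\lambda$ gives the stated bound. $\blacksquare$

## Conclusions

A rigorous theory of neural sparse coding does not require a generative model. With polynomially more neurons and a polynomially smaller penalty, a local rule competes with the global optimum of the Olshausen–Field energy on every bounded i.i.d. stream. Its guarantee remains nontrivial well beyond sparsity $\sqrt n$.

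The main question left open is whether a local rule can achieve exponent $1+\gamma$. The intuition of Section 2 points to graphs of larger girth, but our dismantling argument depends on the product structure of $[q]^q$. It would also be valuable to reduce the degree of the running time, and to handle streams chosen by an adversary.

## Appendix A: Neural Implementation

The stimulus, residual and output layers are those of [OF], and the columns of $A$ are the weights between the last two. We attach one candidate neuron and at most $q^q$ auxiliary linear neurons to the residual layer.

An auxiliary neuron holds one vector in its incoming weights. This is either a random sign vector or a residual written in a single step. Neurons holding frozen vectors keep them for a whole trial. The others are overwritten in each round.

Every factor of $G$ is then the response of an auxiliary neuron to the residual currently present. A single multiplicative unit accumulates these responses and drives the candidate. In update (2), synapse $j$ of the candidate changes by its presynaptic activity $r_j$ times the postsynaptic drive $G$. This is a gated Hebbian update, of the kind studied under the name of three-factor rules [FG].

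Normalization rescales the synapses of one neuron. The survival test reads only that neuron's own activity above threshold. No step computes a singular vector or forms a tensor. The diagrams $Q_c$ and $Z_c$ appear only in the analysis and in the definition of the wiring.

The wiring need not be designed. The proof uses only that each pattern is chosen with probability bounded below in terms of $q$, and the survival test protects against all other candidates. Choosing uniformly among all gating graphs on at most $q^q$ vertices therefore also works, with a number of trials larger by a factor depending only on $q$.

Compared with the network of [AGMM], we assume three additional mechanisms: fast weights, multiplicative gating, and the recruitment and pruning of neurons. As there, activities are signed and connections are bidirectional. We claim that the rule is online, local and Hebbian in the sense just described, and we make no claim that cortex uses it.
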